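# Swap Regret for Benign Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit linear optimization, a learner repeatedly picks a point of a convex set in $\mathbb R^n$ and sees only the cost of that point. Hazan and Kale (2011) bounded the regret against the best fixed point in terms of the variation $Q$ of the costs around their mean. For a general convex set, the leading term of their bound is $n^{3/2}\sqrt{Q\log T}$.

We obtain the same leading term against a much stronger benchmark, the best affine transformation of the learner's own plays. We also replace $Q$ by the sum $V\le 4Q$ of squared changes between consecutive costs. More generally, our regret against any $D$-dimensional convex family of transformations, linear or not, is $O(\sqrt{nDV\log T}+nD\log T)$. With $n$ arms, our swap regret is $O(n\sqrt{V\log T}+n^2\log T)$. The algorithm needs no prior bound on $V$. We prove that the factors $n^{3/2}$ and $n$ are optimal up to logarithms.

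**Keywords:** bandit linear optimization, swap regret, variation bounds

## 1. Introduction

A courier has three routes across town. In summer they take 20, 30 and 40 minutes, and in winter they take 40, 30 and 20. She uses the second route all summer and the third all winter. Over the year she beats every fixed route by five minutes a day. Yet each time she took the second route, the first would have saved her ten minutes. The traffic changed only once, so we might expect a good learning algorithm to correct such a habit quickly, even though the courier times only the route she drives.

Her problem is an instance of *bandit linear optimization*. In each of $T$ rounds the learner plays a point of a convex set $\mathcal K\subset\mathbb R^n$ and observes the value there of an unknown linear cost. Ordinary regret compares her with the best fixed point, and it misses the courier's mistake. *Swap regret* compares her with rules of the form "whenever you played $y$, play $\phi(y)$ instead". When $\phi$ ranges over the affine maps from $\mathcal K$ to itself, it is called *linear swap regret*. Constant maps give back ordinary regret.

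Auer et al. (2002) obtained ordinary regret of order $\sqrt T$ for finitely many arms, and Abernethy et al. (2008) did so efficiently for convex sets. Hazan and Kale (2011) replaced $T$ by the quadratic variation $Q_T$ of the cost vectors. Given a $\vartheta$-self-concordant barrier for $\mathcal K$, their algorithm has expected regret

$$O\big(n\sqrt{\vartheta Q_T\log T}+n\log^2T+n\vartheta\log T\big).\tag{1}$$

For general sets, $\vartheta$ is of order $n$. The leading term was later improved to $\sqrt{Q_T\log n}$ for $n$ arms by Bubeck et al. (2018), and to $\tilde O(n\sqrt{Q_T})$ in general by Ito et al. (2020).

A second line of work measures the changes between consecutive costs. Bubeck et al. (2019) and Ito (2021) gave bounds in terms of the sum of these changes. The sum $V_T$ of their *squares* is at most $4Q_T$ and can be far smaller: for the courier, $V_T=O(1)$ while $Q_T=\Theta(T)$. Bounds in terms of $V_T$ were recently proved for boxes by Yu et al. (2026) and for $n$ arms by M. Zhang (2026).

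All of these results concern a fixed comparator. For swap regret with $n$ arms, Blum and Mansour (2007) gave a bandit algorithm, and Ito (2020) reached $O(n\sqrt T)$. The lower bounds known to us are of order $\sqrt{nT}$, up to logarithms. Linear swap regret on convex sets has been studied with full information (Gordon et al., 2008; Daskalakis et al., 2025; Anagnostides et al., 2026). We know of no variation bound for either notion under bandit feedback.

This paper proves such bounds in the feedback model of Hazan and Kale. The leading terms are as follows.

| Decision set | Hazan and Kale, against fixed points | This paper | Our benchmark |
|---|---|---|---|
| convex | $n^{3/2}\sqrt{Q_T\log T}$ | $n\sqrt{V_T\log T}$ | fixed points |
| convex | $n^{3/2}\sqrt{Q_T\log T}$ | $n^{3/2}\sqrt{V_T\log T}$ | all affine maps |
| $n$ arms | $n^2\sqrt{Q_T\log T}$ | $n\sqrt{V_T\log T}$ | all maps |

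The three rows follow from one theorem, which also covers nonlinear families of maps. For the last two rows we prove lower bounds that match up to logarithms.

The usual route to swap regret is to learn a transformation and play its fixed point or stationary distribution (Blum and Mansour, 2007; Stoltz and Lugosi, 2007; Gordon et al., 2008). Full-information variation bounds on the simplex then rely on the stationary distribution changing slowly, which follows from the Markov chain tree theorem (Chen and Peng, 2020; Anagnostides et al., 2022). That argument does not extend to general convex sets, where a small change in a map can move its fixed point far.

Our proof needs no such stability. We draw two points from the stationary distribution, play both, and sometimes replay one, with a bias toward the cheaper. Biased replay is an idea of Bubeck et al. (2019), and M. Zhang (2026) showed that it yields squared changes for ordinary regret with $n$ arms. The new observation is that, for any stationary Markov chain, the bias gains a multiple of the chain's *Dirichlet form*. The same form bounds the second moment of a suitable bandit estimator. The two terms cancel, and only the change in the costs remains. The replays also measure that change, which lets us tune the learning rate online.

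## 2. Preliminaries

The notation $O(\cdot)$ hides absolute constants only, and $\tilde O(\cdot)$ also hides logarithms. Unmarked logarithms are natural, and $T\ge3$ is known to the learner.

Let $\mathcal K\subset\mathbb R^n$ be compact and convex. In round $t$ the learner plays a point $y_t$ of a set $\mathcal Y\subseteq\mathcal K$ and observes only $f_t(y_t)=f_t^\top y_t$. We take $\mathcal Y=\mathcal K$, except in the multi-armed problem, where $\mathcal K$ is the simplex and $\mathcal Y$ is its set of vertices. The adversary is oblivious: $f_1,\dots,f_T$ are fixed before play starts.

Write $\|f\|_{\mathcal K}=\max_{y\in\mathcal K}|f(y)|$. We assume $\|f_t\|_{\mathcal K}\le1$ and define

$$V_T=\sum_{t=2}^T\|f_t-f_{t-1}\|_{\mathcal K}^2,\qquad Q_T=\sum_{t=1}^T\|f_t-\mu\|_2^2,\qquad \mu=\frac1T\sum_{t=1}^Tf_t.$$

Hazan and Kale assume that $\mathcal K$ and the $f_t$ lie in the Euclidean unit ball. In that case $\|f\|_{\mathcal K}\le\|f\|_2$, so our assumption holds and $V_T\le4Q_T$.

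**Definition 1.** A *deviation class* $\Phi$ of dimension $D$ is a family of maps $\phi_x:\mathcal Y\to\mathcal K$ of the form

$$\phi_x(y)=b(y)+J(y)x,\qquad x\in\mathcal X.$$

Here $\mathcal X\subset\mathbb R^D$ is compact and convex with nonempty interior. The vector $b(y)$ and the $n\times D$ matrix $J(y)$ are arbitrary measurable functions of $y$. The regret against $\Phi$ is

$$\mathrm{Regret}_T(\Phi)=\max_{x\in\mathcal X}\ \mathbf E\sum_{t=1}^T\big[f_t(y_t)-f_t(\phi_x(y_t))\big].$$

The maximum is outside the expectation, as in the bandit result of Blum and Mansour. For the constant maps $\phi_x(y)=x$, this is exactly the expected regret bounded in (1).

### 2.1 Restarted Markov Chains

For a Markov kernel $P$, a distribution $\pi$ and a bounded function $g$, let $Pg(y)$ be the mean of $g$ after one step from $y$, and let $\pi[g]$ be the mean of $g$ under $\pi$.

We need exact samples from a stationary distribution, and we get them from the restart device familiar from PageRank. Iterating a map in place of solving for its fixed point was used in regret minimization by B. Zhang et al. (2024). The next lemma collects two standard facts.

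**Lemma 1.** *Let $P_0$ be a Markov kernel on $\mathcal Y$, and fix $y_0\in\mathcal Y$ and $\epsilon\in(0,1)$. Let $P$ jump to $y_0$ with probability $\epsilon$ and follow $P_0$ otherwise.*

*(a) Draw $i\ge0$ with probability $\epsilon(1-\epsilon)^i$, and run $P_0$ from $y_0$ for $i$ steps. The law $\pi$ of the endpoint is stationary for $P$.*

*(b) Let $u\sim\pi$ and $v\sim P(u,\cdot)$. For bounded $g$, put $\mathcal E(g)=\mathbf E(g(u)-g(v))^2$. Then*

$$\pi[g\,(g-Pg)]=\tfrac12\mathcal E(g),\qquad \pi[(g-Pg)^2]\le\mathcal E(g).$$

**Proof.** We have $\pi=\epsilon\sum_{i\ge0}(1-\epsilon)^i\delta_{y_0}P_0^i$, so $\pi P=\epsilon\delta_{y_0}+(1-\epsilon)\pi P_0=\pi$.

Since $u$ and $v$ have the same law, $\mathcal E(g)=2\pi[g^2]-2\pi[g\,Pg]$. The last claim is Jensen's inequality applied to $(g-Pg)(u)=\mathbf E[g(u)-g(v)\mid u]$. ∎

Part (b) does not require the chain to be reversible.

### 2.2 Self-concordant Barriers and One-Point Sampling

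Let $\mathcal R$ be a $\vartheta$-self-concordant barrier for $\mathcal X$, with $\vartheta\ge1$. Normalize it to vanish at its minimizer $x^\circ$. For interior $x$, put

$$\|h\|_x^2=h^\top\nabla^2\mathcal R(x)h,\qquad \|h\|_x^{\star2}=h^\top[\nabla^2\mathcal R(x)]^{-1}h.$$

We use the following published facts. For the first three, see Nesterov (2004, Chapter 4) and Hazan and Kale (2011, Section 2.2).

1. If $\|x'-x\|_x\le1$, then $x'\in\mathcal X$.
2. For interior $x,x'$ and $\omega(s)=s-\log(1+s)$, we have $\mathcal R(x')\ge\mathcal R(x)+\nabla\mathcal R(x)^\top(x'-x)+\omega(\|x'-x\|_x)$.
3. For $x\in\mathcal X$ and $\epsilon\in(0,1)$, we have $\mathcal R((1-\epsilon)x+\epsilon x^\circ)\le\vartheta\log(1/\epsilon)$.
4. The *entropic barrier* is the convex conjugate of $\xi\mapsto\log\int_{\mathcal X}e^{\xi^\top x}dx$. It is a self-concordant barrier with $\vartheta=D$. For this barrier, the density on $\mathcal X$ proportional to $e^{\nabla\mathcal R(x)^\top x'}$ has mean $x$ and covariance $[\nabla^2\mathcal R(x)]^{-1}$ (Bubeck and Eldan, 2015; Chewi, 2021).
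5. Linear images of log-concave random vectors are log-concave. There is an absolute constant $C_0\ge1$ that bounds the fourth moment of every real log-concave variable with mean zero and variance one (Lovász and Vempala, 2007, Section 5).

**Definition 2.** Let $B\ge1$. A *$B$-sampler* takes an interior point $x\in\mathcal X$ and a point $y\in\mathcal Y$. It returns a random pair $(y',h)\in\mathcal Y\times\mathbb R^D$ such that, for every cost vector $f$,

$$\mathbf Ey'=\phi_x(y),\qquad \mathbf Eh=0,\qquad \mathbf E[f(y')h]=J(y)^\top f,\qquad \|h\|_x^{\star2}\le B.$$

The samplers below adapt, in order, the ellipsoid sampling of Abernethy et al. (2008), the truncation idea of Ito et al. (2020), and ordinary importance weighting. In each of them $B$ is independent of $D$.

**Lemma 2.**

*(a) If $\mathcal Y=\mathcal K$, every barrier has an $n^2$-sampler.*

*(b) If $\mathcal Y=\mathcal K$, the entropic barrier has a $64C_0n$-sampler.*

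*(c) For $n$ arms, let $\mathcal X$ be the set of row-stochastic $n\times n$ matrices, viewed inside its affine hull, and let $\phi_x$ send arm $i$ to row $i$ of $x$. The barrier $-\sum_{i,j}\log x_{ij}$, which has $\vartheta=n^2$, has a $1$-sampler.*

**Proof.** Let $H=\nabla^2\mathcal R(x)$, let $U$ be the range of $H^{-1/2}J(y)^\top$, and let $r=\dim U\le n$. In parts (a) and (b), return $(\phi_x(y),0)$ if $r=0$. Otherwise we draw a point $x'\in\mathcal X$ with mean $x$ and set $y'=\phi_{x'}(y)$.

Let $Z$ be the orthogonal projection of $H^{1/2}(x'-x)$ onto $U$. Then

$$f(y')=f(\phi_x(y))+Z^\top H^{-1/2}J(y)^\top f.$$

It therefore suffices to find a centered random vector $W\in U$ such that $\mathbf E[WZ^\top]$ is the identity on $U$ and $\|W\|_2^2\le B$. We then take $h=H^{1/2}W$.

(a) Draw $Z$ uniformly from an orthonormal basis of $U$ and its negatives. Put $x'=x+H^{-1/2}Z$, which lies in $\mathcal X$ by Fact 1, and put $W=rZ$.

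(b) Draw $x'$ from the density in Fact 4. Then $Z$ is centered and log-concave, with identity covariance on $U$. Let $\bar Z=Z$ if $\|Z\|_2^2\le4C_0r$, and $\bar Z=0$ otherwise. By Markov's inequality, $\Pr[\bar Z\ne Z]\le1/(4C_0)$. For a unit vector $a\in U$, Cauchy–Schwarz and Fact 5 give

$$\mathbf E\big[(a^\top Z)^2\,\mathbf 1\{\bar Z\ne Z\}\big]\le\tfrac12.$$

Hence $A=\mathbf E[\bar ZZ^\top]\succeq\frac12I$ on $U$. Take $W=A^{-1}(\bar Z-\mathbf E\bar Z)$. Since $\mathbf EZ=0$, we have $\mathbf E[WZ^\top]=I$ on $U$. Also $\|W\|_2\le8\sqrt{C_0r}$.

(c) From arm $i$, return arm $j$ with probability $x_{ij}$. Directions in $\mathcal X$ are matrices $M$ with zero row sums, and we let $h$ be the functional $M\mapsto M_{ij}/x_{ij}$. Then $\mathbf Eh(M)=\sum_jM_{ij}=0$ and $\mathbf E[f(y')h(M)]=\sum_jf(j)M_{ij}$. Finally, $|h(M)|\le\|M\|_x$. ∎

## 3. The Main Theorem and Algorithm

**Main result.** One bound covers every deviation class.

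**Theorem 3.** *Let $\Phi$ be a deviation class with a $\vartheta$-self-concordant barrier and a $B$-sampler. Algorithm 1, tuned as in Section 5, uses no prior information about $V_T$ and satisfies*

$$\mathrm{Regret}_T(\Phi)=O\big(\sqrt{B\vartheta V_T\log T}+B\vartheta\log T\big).$$

*In particular, when $\mathcal Y=\mathcal K$:*

*(a) Every class of dimension $D$ admits regret $O\big(\sqrt{nDV_T\log T}+nD\log T\big)$.*

*(b) If the barrier and the functions $b,J$ are efficiently computable, regret $O\big(n\sqrt{\vartheta V_T\log T}+n^2\vartheta\log T\big)$ is attained in expected time polynomial in $n$, $D$ and $T$.*

As in Hazan and Kale's algorithm, minimizing a barrier plus a linear function is treated as an exact polynomial-time step. We make no claim about the running time in part (a).

For constant maps, part (a) gives $O(n\sqrt{V_T\log T}+n^2\log T)$. Part (b) gives the leading term of (1) with $V_T$ in place of $Q_T$. It has no $\log^2T$ term, but its $\log T$ term is larger than that of (1) by a factor of $n$.

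**Linear swap regret.** The affine maps from $\mathcal K$ to itself form a compact convex set of dimension at most $n(n+1)$. Part (a) therefore gives the following.

**Corollary 4.** *On every compact convex $\mathcal K\subset\mathbb R^n$, there is a bandit algorithm with linear swap regret*

$$O\big(n^{3/2}\sqrt{V_T\log T}+n^3\log T\big).$$

On the Euclidean ball, part (b) attains this bound efficiently. By the S-lemma, $y\mapsto My+b$ preserves the ball exactly when $\mathrm{diag}(1-\alpha,\alpha I)\succeq[b\ M]^\top[b\ M]$ for some $\alpha$. A Schur complement turns this into a linear matrix inequality of order $2n+1$ in $x=(M,b,\alpha)$. Its log-determinant barrier has $\vartheta=2n+1$.

**The multi-armed bandit problem.** Here $V_T=\sum_t\|f_t-f_{t-1}\|_\infty^2$, and the class in Lemma 2(c) contains all $n^n$ maps from arms to arms.

**Corollary 5.** *There is an efficient algorithm that pulls one arm per round and has swap regret*

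$$O\big(n\sqrt{V_T\log T}+n^2\log T\big).$$

**Optimality.** Neither leading term can be improved by more than logarithmic factors.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold whenever $n\ge32$, $T\ge Cn^5$ and $0<V\le T/\log T$.*

*(a) There is a polytope in the unit ball of $\mathbb R^n$ on which every algorithm has linear swap regret at least $cn^{3/2}\sqrt V$, for some sequence with $\|f_t\|_2\le1$ and $\max\{Q_T,V_T\}\le V$.*

*(b) Every algorithm for $n$ arms has swap regret at least $cn\sqrt V/\log^3n$, for some sequence in $[-1,1]^n$ with $V_T\le V$.*

We always have $V_T\le4T$. Taking $V=T/\log T$ therefore also determines the worst-case rates for $T\ge Cn^5$: up to logarithms, they are $n^{3/2}\sqrt T$ and $n\sqrt T$.

### 3.1 Overview of the Algorithm

The algorithm runs Follow-the-Regularized-Leader on the parameter $x$ and updates it once every three rounds.

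Fix any $y_0\in\mathcal Y$. The procedure $\mathrm{Step}(x,y)$ returns $(y_0,0)$ with probability $1/T$. Otherwise it draws $(y',h)$ from the sampler and returns $(y',h/(1-1/T))$. Let $P_x$ be the Markov kernel of its first output. By Definition 2, the output $(y',h)$ of Step satisfies

$$\mathbf E[(f(y')-a)h]=J(y)^\top f,\qquad \|h\|_x^{\star2}\le4B,\qquad |P_xf(y)-f(\phi_x(y))|\le\frac2T,\tag{2}$$

for every constant $a$ and every $f$ with $\|f\|_{\mathcal K}\le1$.

Let $\pi_x$ be the stationary distribution from Lemma 1(a). Drawing from it takes fewer than $T$ sampler calls in expectation. For constant maps, $P_x(y,\cdot)$ does not depend on $y$, so one call to Step suffices.

In each block we generate two independent stationary paths $u_j\to v_j\to w_j$ and play their middle points. The third round either replays a middle point or plays one of its neighbors. Playing a neighbor reveals a cost difference across one step of the chain, and our estimator uses only such differences.

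**Algorithm 1.** Let $N=\lfloor T/3\rfloor$. For blocks $k=1,\dots,N$:

1. Choose $\kappa_k\in(0,1/8]$, put $\eta_k=\kappa_k/(840B)$, and compute
$$x_k=\arg\min_x\Big\{\sum_{i<k}\tilde g_i^\top x+\mathcal R(x)/\eta_k\Big\}.$$
2. Independently for $j=1,2$, draw $u_j\sim\pi_{x_k}$, then $(v_j,h_j)\leftarrow\mathrm{Step}(x_k,u_j)$, then $(w_j,h_j')\leftarrow\mathrm{Step}(x_k,v_j)$.
3. Play $v_1$ and then $v_2$, observing costs $\ell_1$ and $\ell_2$. Put $q_1=\frac12-\kappa_k(\ell_1-\ell_2)$ and $q_2=1-q_1$.
4. Play one of the six points in the table below, where $j\in\{1,2\}$. Observe its cost $\ell_3$, and set the estimator $\tilde g_k$ and the observed change $\zeta_k$ accordingly.

| Point | Probability | $\tilde g_k$ | $\zeta_k$ |
|---|---|---|---|
| $u_j$ | $1/6$ | $6(\ell_j-\ell_3)h_j$ | $0$ |
| $w_j$ | $1/6$ | $2(1+q_j)(\ell_3-\ell_j)h_j'$ | $0$ |
| $v_j$ | $q_j/3$ | $0$ | $\ell_3-\ell_j$ |

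Play $y_0$ in the at most two rounds left over.

Since $|\ell_1-\ell_2|\le2$, we have $q_j\in[1/4,3/4]$. The numbers $\zeta_k$ are used only for tuning.

## 4. Analysis

Within block $k$, write $g_1,g_2,g_3$ for the three cost functions and $Y_1,Y_2,Y_3$ for the three plays. Let $\mathbf E_k$ denote expectation given the earlier blocks, and abbreviate $P=P_{x_k}$ and $\pi=\pi_{x_k}$. Define

$$\mathcal E_k=\mathcal E(g_3),\qquad \delta_k^2=\pi[(g_3-g_1)^2]+\pi[(g_3-g_2)^2],\qquad \Gamma=B\vartheta\log T\ge1.$$

The triangle inequality gives $\delta_k^2\le3(\|g_2-g_1\|_{\mathcal K}^2+\|g_3-g_2\|_{\mathcal K}^2)$. Hence

$$\sum_{k=1}^N\delta_k^2\le3V_T.\tag{3}$$

We first prove a bound for an arbitrary schedule.

**Theorem 7.** *Suppose $1/8\ge\kappa_1\ge\dots\ge\kappa_{N+1}>0$, and each $\kappa_k$ is determined by the blocks before $k$. Then*

$$\mathrm{Regret}_T(\Phi)\le840\,\Gamma\,\mathbf E\Big[\frac1{\kappa_{N+1}}\Big]+\frac12\mathbf E\sum_{k=1}^N\kappa_k\delta_k^2+8.$$

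If a positive bound $V\ge V_T$ is known, the constant choice $\kappa_k=\min\{1/8,\sqrt{\Gamma/V}\}$ gives regret $O(\sqrt{\Gamma V}+\Gamma)$ by (3).

**Proof.** We use four lemmas, proved in Sections 4.1 and 4.2. For every $x\in\mathcal X$, the last part of (2) gives

$$g_i(Y_i)-g_i(\phi_x(Y_i))\le(g_i-Pg_i)(Y_i)+g_i^\top J(Y_i)(x_k-x)+\frac2T.\tag{4}$$

The middle term on the right is linear in the parameter, and $\tilde g_k$ estimates its coefficient.

**Lemma 8.** $\mathbf E_k\tilde g_k=\sum_{i=1}^3\mathbf E_k[J(Y_i)^\top g_i]$.

The size of the estimator is controlled by the Dirichlet form and the change in the costs.

**Lemma 9.** *We have $\|\tilde g_k\|_{x_k}^\star\le24\sqrt B$ and $\mathbf E_k\|\tilde g_k\|_{x_k}^{\star2}\le70B(2\mathcal E_k+\delta_k^2)$.*

In particular $\eta_k\|\tilde g_k\|^\star_{x_k}\le1/2$, so the standard bound for Follow-the-Regularized-Leader applies.

**Lemma 10.** *If $\eta_1\ge\dots\ge\eta_{N+1}>0$ and $\eta_k\|\tilde g_k\|_{x_k}^\star\le1/2$ for all $k\le N$, then for every interior $x$,*

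$$\sum_{k=1}^N\tilde g_k^\top(x_k-x)\le\frac{\mathcal R(x)}{\eta_{N+1}}+\sum_{k=1}^N\eta_k\|\tilde g_k\|_{x_k}^{\star2}.$$

The first term on the right of (4) would have mean zero under stationary play. The key lemma shows what the biased replay gains.

**Lemma 11.** $\displaystyle\sum_{i=1}^3\mathbf E_k[(g_i-Pg_i)(Y_i)]\le-\frac{\kappa_k}6\mathcal E_k+\frac{\kappa_k}3\delta_k^2$.

Before taking expectations, we note that the estimators are bounded random vectors. Indeed, bounded $\tilde g_1,\dots,\tilde g_{k-1}$ give a bound on $\mathcal R(x_k)$. This confines $x_k$ to a fixed compact subset of the interior, and Lemma 9 then bounds $\tilde g_k$.

Now fix $x^*\in\mathcal X$ and put $x=(1-1/T)x^*+x^\circ/T$. Replacing $x^*$ by $x$ changes the regret by at most $2$. By Fact 3, $\mathcal R(x)/\eta_{N+1}\le840\Gamma/\kappa_{N+1}$. By Lemma 9 and the choice of $\eta_k$,

$$\eta_k\mathbf E_k\|\tilde g_k\|_{x_k}^{\star2}\le\frac{\kappa_k}6\mathcal E_k+\frac{\kappa_k}{12}\delta_k^2.$$

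Sum (4) over all blocks, take expectations, and apply Lemmas 8, 10 and 11. The terms in $\mathcal E_k$ cancel, and the coefficient of $\kappa_k\delta_k^2$ is $\frac13+\frac1{12}\le\frac12$. The terms $2/T$ contribute at most $2$, and the leftover rounds at most $4$. ∎

### 4.1 Proof of Main Lemmas

We first compute the law of the third play. Each of $u_j,v_j,w_j$ has law $\pi$. So for every bounded measurable $F$,

$$\mathbf E_kF(Y_3)=\frac23\pi[F]+\frac13\sum_{j=1}^2\mathbf E_k[q_jF(v_j)]=\sum_{j=1}^2\mathbf E_k\Big[\frac{1+q_j}3F(v_j)\Big].\tag{5}$$

Substituting the values of $q_j$ and using the independence of $v_1$ and $v_2$ gives

$$\begin{aligned}\mathbf E_kF(Y_3)&=\pi[F]-\frac{\kappa_k}3\mathbf E_k\big[(g_1(v_1)-g_2(v_2))(F(v_1)-F(v_2))\big]\\&=\pi[F]-\frac{\kappa_k}3\mathrm{Cov}_\pi(g_1+g_2,F).\end{aligned}\tag{6}$$

**Proof of Lemma 8.** Conditioning on $u_j$ and using (2), the choice of $u_j$ in the third round contributes

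$$\mathbf E_k[(g_j(v_j)-g_3(u_j))h_j]=\mathbf E_k[J(u_j)^\top g_j]$$

to $\mathbf E_k\tilde g_k$. This equals $\mathbf E_k[J(Y_j)^\top g_j]$, because $u_j$ and $Y_j=v_j$ have the same law.

Given $v_1$ and $v_2$, the numbers $q_j$ and $\ell_j$ are fixed, and $(w_j,h_j')$ is a fresh output of $\mathrm{Step}(x_k,v_j)$. So the choice of $w_j$ contributes

$$\mathbf E_k\Big[\frac{1+q_j}3(g_3(w_j)-\ell_j)h_j'\Big]=\mathbf E_k\Big[\frac{1+q_j}3J(v_j)^\top g_3\Big].$$

By (5), the sum of these terms over $j$ is $\mathbf E_k[J(Y_3)^\top g_3]$. Replays contribute zero. ∎

**Proof of Lemma 9.** The scalar multiplying $h_j$ or $h_j'$ has absolute value at most $12$. With (2), this gives the first claim.

For the second, write

$$g_j(v_j)-g_3(u_j)=(g_j-g_3)(v_j)+\big(g_3(v_j)-g_3(u_j)\big).$$

Its second moment is at most $2\pi[(g_3-g_j)^2]+2\mathcal E_k$. The same bound holds for $g_3(w_j)-g_j(v_j)$, since $(v_j,w_j)$ is also a stationary step. Using $2(1+q_j)\le4$, we obtain

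$$\mathbf E_k\|\tilde g_k\|_{x_k}^{\star2}\le4B\cdot\frac{36+16}6\cdot(2\delta_k^2+4\mathcal E_k)\le70B(\delta_k^2+2\mathcal E_k).\qquad∎$$

**Proof of Lemma 11.** The terms $i=1,2$ vanish by stationarity. For $i=3$, put $F=g_3-Pg_3$, so that $\pi[F]=0$. By (6),

$$\mathbf E_kF(Y_3)=-\frac{\kappa_k}3\pi[(g_1+g_2)F].$$

Lemma 1(b) gives $2\pi[g_3F]=\mathcal E_k$ and $\pi[F^2]\le\mathcal E_k$. Using $|ab|\le a^2+b^2/4$,

$$\pi[(g_1+g_2)F]=\mathcal E_k+\sum_{j=1}^2\pi[(g_j-g_3)F]\ge\mathcal E_k-\delta_k^2-\tfrac12\pi[F^2]\ge\tfrac12\mathcal E_k-\delta_k^2.\qquad∎$$

### 4.2 An Auxiliary Lemma

Lemma 10 is standard. We include the proof because our learning rate varies.

**Proof of Lemma 10.** Let $F_k(x)=\sum_{i<k}\tilde g_i^\top x+\mathcal R(x)/\eta_k$, and let $a=\eta_k\|\tilde g_k\|_{x_k}^\star$. For interior $x$, put $s=\|x-x_k\|_{x_k}$. Using $\mathcal R\ge0$, then $\nabla F_k(x_k)=0$ and Fact 2,

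$$F_{k+1}(x)\ge F_k(x)+\tilde g_k^\top x\ge F_k(x_k)+\tilde g_k^\top x_k+\frac{\omega(s)-as}{\eta_k}.$$

For $0\le a\le1/2$ we have $\inf_{s\ge0}(\omega(s)-as)=a+\log(1-a)\ge-a^2$. Hence

$$\min F_{k+1}\ge\min F_k+\tilde g_k^\top x_k-\eta_k\|\tilde g_k\|_{x_k}^{\star2}.$$

Sum over $k$, and use $\min F_1=0$ and $\min F_{N+1}\le F_{N+1}(x)$. ∎

## 5. Tuning the Learning Rate: Proof of Theorem 3

The learner cannot observe $V_T$. Theorem 7, however, involves only $\delta_k^2$, which the replays estimate within a constant factor. Indeed,

$$\mathbf E_k\zeta_k^2=\sum_{j=1}^2\mathbf E_k\Big[\frac{q_j}3\big((g_3-g_j)(v_j)\big)^2\Big],$$

and $q_j\in[1/4,3/4]$. Therefore

$$\frac{\delta_k^2}{12}\le\mathbf E_k\zeta_k^2\le\frac{\delta_k^2}4.\tag{7}$$

We use the schedule

$$\kappa_k=\frac1{\rho_k},\qquad \rho_1=8,\qquad \rho_{k+1}=\rho_k+\frac{\zeta_k^2}{\Gamma\rho_k}.$$

### 5.1 Analysis

The schedule meets the conditions of Theorem 7. By the lower bound in (7),

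$$\frac12\mathbf E\sum_k\kappa_k\delta_k^2\le6\,\mathbf E\sum_k\frac{\zeta_k^2}{\rho_k}\le6\Gamma\,\mathbf E\rho_{N+1}.$$

Since $\zeta_k^2\le4\le\Gamma\rho_k^2$, we have $\rho_{k+1}^2-\rho_k^2\le3\zeta_k^2/\Gamma$. The upper bound in (7), together with (3), gives $\mathbf E\rho_{N+1}^2\le64+9V_T/(4\Gamma)$. Hence $\mathbf E\rho_{N+1}\le8+\frac32\sqrt{V_T/\Gamma}$, and Theorem 7 yields

$$\mathrm{Regret}_T(\Phi)\le846\,\Gamma\,\mathbf E\rho_{N+1}+8\le1269\sqrt{\Gamma V_T}+6768\,\Gamma+8.$$

This is the general bound. Part (a) follows from Lemma 2(b) with $\vartheta=D$, and the regret in part (b) follows from Lemma 2(a). In part (b), a block takes one convex minimization and $O(T)$ sampler calls in expectation. Each call needs only $b$, $J$, the Hessian and linear algebra. ∎

## 6. Lower Bounds: Proof of Theorem 6

We run about $n$ independent bandit problems in succession. A random tree forces the learner to indicate, through her plays, which problem is current. A deviation can then solve each problem separately.

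The tree adapts the full-information constructions of Dagan et al. (2024) and Peng and Rubinstein (2024). The individual problems follow Auer et al. (2002) and Dani et al. (2008), with noise shared by all actions as in Gerchinovitz and Lattimore (2016). A product of two bodies also underlies the full-information lower bound of Anagnostides et al. (2026).

### 6.1 The Tree

Put $L=\lfloor\log_2(n/4)\rfloor$ and $\tau=\lfloor T/2^L\rfloor$. Take a complete binary tree of depth $L$, and visit its root according to these rules:

- To visit a leaf, run a *phase* of $\tau$ rounds.
- To visit an internal node, first visit its left child. Then toss an independent coin. With probability $1/L$ skip the right child, and otherwise visit it.

Call a round *active* if it belongs to a phase, and let $\lambda_t$ be its leaf. The number $T'\le T$ of active rounds satisfies

$$\mathbf ET'=\tau(2-1/L)^L\ge\tau2^L/2\ge T/4.$$

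In an active round, let $c_t(v)=-i/L$ if $v$ is the node at depth $i$ on the path from the root to $\lambda_t$. Let $c_t(v)=8$ for nodes off that path. In the remaining rounds, let $c_t=0$.

In both constructions below, a play puts total weight at most one on the nodes. Let $p_t(v)$ be the expected weight on $v$, given all of the adversary's randomness. It depends only on the costs before round $t$. Define

$$G_v=\max_{v'}\sum_tp_t(v)\big(c_t(v)-c_t(v')\big)\ge0,\qquad G=\sum_vG_v,\qquad W=\sum_{t\text{ active}}\ \sum_{v\ne\lambda_t}p_t(v).$$

Thus $G$ is the best gain from swapping nodes, and $W$ is the weight on nodes other than the current leaf.

**Lemma 12.** $\mathbf EW\le12L^3\,\mathbf EG+\frac18\mathbf ET'$.

**Proof.** Let $i_v$ and $o_v$ be the total weights on $v$ in active rounds when it is on and off the current path, respectively. Swapping $v$ to the root gives $G_v\ge8o_v-i_v$. Hence $\sum_vo_v\le(G+T')/8$.

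For an internal node, write $i_v=a_v+b_v$, where the two terms come from the visits to its left and right children. Swapping $v$ to either child gives

$$G_v\ge a_v/L-9b_v,\qquad G_v\ge b_v/L-9a_v.$$

The coin at $v$ is independent of $a_v$, and $b_v=0$ when the right child is skipped. Since $G_v\ge0$ always, the first inequality gives $\mathbf EG_v\ge\mathbf Ea_v/L^2$. The second then gives $\mathbf Eb_v\le10L^3\mathbf EG_v$. So $\mathbf Ei_v\le11L^3\mathbf EG_v$.

Finally, $W=\sum_vo_v+\sum_{v\text{ internal}}i_v$. ∎

Put $\sigma^2=V/(100T)$. In every round we add $\sigma\xi_t$ to the cost of every action, where the $\xi_t$ are independent standard Gaussians. This term cancels in the regret, and it is the only cost in inactive rounds.

Extend the learner's algorithm arbitrarily to observations outside its range. Let $S$ be its regret against the relevant class, conditional on the adversary's randomness. We first bound $\mathbf ES$ from below, and then extract one admissible sequence.

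### 6.2 Affine Maps

Let $d=n-2^{L+1}\ge n/2$. The polytope consists of the points $(1,q,z/\sqrt d)/\sqrt3$, where $q$ is a distribution on the nodes and $z\in[-1,1]^d$. It lies in the unit ball of $\mathbb R^n$.

Give each leaf $\lambda$ an independent uniform vector $s_\lambda\in\{-1,1\}^d$. The cost in an active round is

$$\sigma\xi_t+L^3\Delta\,c_t^\top q-\frac\Delta d\,s_{\lambda_t}^\top z,\qquad \Delta=\frac{d\sigma}{4\sqrt\tau}.$$

Fix the coins, a visited leaf $\lambda$, and all signs except one coordinate of $s_\lambda$. Flipping that coordinate changes each conditional mean in the phase by at most $2\Delta/d$, and it changes nothing earlier. By the chain rule, the divergence between the two laws of the history through that phase is at most $2\tau\Delta^2/(d\sigma)^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So in each round of the phase, that sign times the corresponding coordinate of $z_t$ has mean at most $1/4$. Summing,

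$$\mathbf E\sum_{t\text{ active}}\frac1d\,s_{\lambda_t}^\top z_t\le\frac14\mathbf ET'.\tag{8}$$

Consider two affine deviations. The first moves the weight of each node $v$ to the maximizer defining $G_v$ and leaves $z$ unchanged. It shows that $S\ge L^3\Delta G$.

The second is $(q,z)\mapsto(q,\sum_\lambda q_\lambda s_\lambda)$. It satisfies

$$\frac1d\,s_{\lambda_t}^\top\sum_\lambda q_\lambda s_\lambda\ge1-2(1-q_{\lambda_t}).$$

By (8) and Lemma 12,

$$\mathbf ES\ge\Delta\big(\tfrac34\mathbf ET'-2\mathbf EW\big)\ge\tfrac12\Delta\,\mathbf ET'-24L^3\Delta\,\mathbf EG\ge\tfrac12\Delta\,\mathbf ET'-24\,\mathbf ES.$$

Since $2^L>n/8$, we conclude that

$$\mathbf ES\ge\frac{\Delta T}{200}=\Omega\big(n^{3/2}\sqrt V\big).\tag{9}$$

### 6.3 Finitely Many Arms

The arms are the nodes together with $d=n-2^{L+1}+1\ge n/2\ge16$ *candidates*. Give each leaf $\lambda$ an independent uniform candidate $s_\lambda$, and put $\Delta=\frac\sigma{24}\sqrt{d/\tau}$. Apart from the noise, in an active round node $v$ costs $\Delta c_t(v)$, candidate $s_{\lambda_t}$ costs $-2\Delta$, and every other candidate costs $\Delta$.

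Given the adversary's randomness, let $X$, $Y$ and $Z$ be the expected numbers of active rounds spent on the current leaf, on any candidate, and on $s_{\lambda_t}$, respectively. Then $T'=X+Y+W$.

Fix the coins, a phase, and the hidden candidates of the other leaves. Let $N_s$ count the pulls of candidate $s$ in this phase. Let $\mathbf E_0$ refer to the experiment in which all candidates cost $\Delta$ during the phase. Its divergence from the experiment with hidden candidate $s$ is $9\Delta^2\mathbf E_0N_s/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, the expected number of pulls of the hidden candidate is at most

$$\frac1d\sum_s\Big(\mathbf E_0N_s+\tau\,\frac{3\Delta}{2\sigma}\sqrt{\mathbf E_0N_s}\Big)\le\frac\tau d+\frac\tau{16}\le\frac\tau8.$$

Hence $\mathbf EZ\le\mathbf ET'/8$. We now use three deviations:

- Swapping nodes optimally among themselves gives $S\ge\Delta G$.
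- Sending each leaf $\lambda$ to $s_\lambda$ gains $\Delta$ per pull in its own phase and never loses elsewhere. So $S\ge\Delta X$.
- Sending all candidates to the root gives $S\ge\Delta(Y-3Z)$.

Together with Lemma 12, these give

$$\mathbf ET'=\mathbf EX+\mathbf E[Y-3Z]+3\mathbf EZ+\mathbf EW\le\frac{14L^3}\Delta\mathbf ES+\frac12\mathbf ET'.$$

Therefore

$$\mathbf ES\ge\frac{\Delta T}{112L^3}=\Omega\Big(\frac{n\sqrt V}{\log^3n}\Big).\tag{10}$$

### 6.4 Extracting an Admissible Sequence

Use the Euclidean norm in the first construction and the maximum norm in the second. In both,

$$\|f_t\|\le\sqrt3\big(\sigma|\xi_t|+9L^3\sqrt n\,\Delta\big),\qquad \Delta\le\sigma n^{3/2}/\sqrt T.$$

Since $T\ge Cn^5$, a large enough $C$ gives $\|f_t\|\le2\sigma(|\xi_t|+1)$.

By Chebyshev's inequality and the Gaussian tail bound, with probability at least $1-3/T$ we have both $\sum_t\xi_t^2\le2T$ and $\max_t|\xi_t|\le4\sqrt{\log T}$. On this event, $V\le T/\log T$ gives $\|f_t\|\le1$, and

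$$\sum_t\|f_t\|^2\le24\sigma^2T\le V/4.$$

This implies $V_T\le V$, and in the first construction also $Q_T\le V$.

Because the noise cancels, $S\le18L^3\Delta T$ always. The exceptional event therefore contributes at most $54L^3\Delta$ to $\mathbf ES$. For large $C$, this is less than half of the bound in (9) or (10). So some fixed admissible sequence attains at least half of that bound. ∎

## 7. Conclusions and Open Problems

The leading term of Hazan and Kale's bound for general convex sets holds against every affine transformation of the learner's plays, with squared consecutive changes in place of deviations from the mean. For this benchmark it is optimal up to a factor of $\sqrt{\log T}$. The proof uses only stationarity, so it applies equally to nonlinear transformations.

We leave three questions open.

1. Our bounds place the maximum over deviations outside the expectation and assume an oblivious adversary. What variation bounds hold for realized swap regret, or against adaptive opponents? Applications to correlated equilibria would need such bounds.
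2. Can Corollary 4 be attained in polynomial time from a separation oracle for $\mathcal K$ alone? Theorem 3(b) needs a barrier for the deviation class.
3. What is the best dependence on $n$ in the additive terms, and which logarithmic factors in the leading terms are necessary?
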